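# The Small Eigenvalues of Sparse Subspace Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sparse subspace clustering (SSC) estimates the number of subspaces by counting the eigenvalues of a graph Laplacian that are close to zero. We ask how close to zero such an eigenvalue is, and what is being counted when the subspaces intersect. We answer both questions for $N$ random unit vectors on any fixed arrangement of subspaces of a common dimension $d\ge3$. Merge subspaces into groups whenever they share a hyperplane, and let $k$ be the number of groups. Then exactly $k$ eigenvalues are $o(N^{-2/(d-1)})$, the $j$-th eigenvalue has order $(j/N)^{2/(d-1)}$ for $k<j\le N^{1/3}$, and spectral clustering recovers the groups with vanishing error. In particular, SSC is consistent at arbitrary angles if all intersections have codimension at least two, although its graph may contain polynomially many false connections.

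## 1. Introduction

SSC writes each data point as an $\ell_1$-minimal combination of the others and applies spectral clustering to the coefficients. Elhamifar and Vidal [6] proved that independent subspaces receive no edges between them. They proposed to find the number of subspaces by counting zero eigenvalues of the Laplacian, and noted that in practice one must decide which eigenvalues are close to zero. They also reported good results on articulated motions, whose subspaces intersect. For such data there is no reason to expect more than one zero eigenvalue, even without noise. What, then, do the small eigenvalues count?

**Prior work on the SSC graph.** The usual guarantees show that no point selects a point of another subspace. This has been proved for disjoint subspaces with large enough angles [7], for intersecting subspaces of small affinity [14], and after random projection [9]. It gives no lower bound on the remaining eigenvalues. Indeed, a single subspace can have a disconnected graph when $d\ge4$, though not when $d\le3$ [12]. Exact clustering is obtained in [16] by adding a merging step, again assuming that there are no false connections. Experiments in [14] show that spectral clustering can succeed after false connections appear, a regime that these theorems do not cover.

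**Prior work on Laplacians of intersecting manifolds.** Much more is known for proximity graphs [4, 5, 8, 11]. In particular, Lu [11] and Bungert and Slepčev [4] show that manifolds of equal dimension decouple when they meet in codimension at least two, and stay coupled in codimension one. Those graphs have prescribed weights and growing degrees. In SSC a typical point selects only $d$ others, the weights can be arbitrarily small, and inserting a point can destroy edges.

**Paper contributions.** We determine the low spectrum of the $\ell_1$ graph in fixed dimension, with no assumption on the angles or intersections.

– We find the order of the eigenvalues $\lambda_j$ for $k<j\le N^{1/3}$. To our knowledge, the order of the spectral gap was unknown even for one subspace.

– We show that the small eigenvalues count the subspaces if and only if no two subspaces share a hyperplane.

– In that case we prove that spectral clustering is consistent, without a merging step and despite false connections.

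– We deduce that a random projection to $d+2$ dimensions preserves consistency for any number of subspaces. With $d+1$ dimensions the count drops to one.

## 2. Sparse representation and random geometry

Let $S_1,\dots,S_n\subset\mathbb R^D$ be distinct linear subspaces of dimension $d\ge3$, with unit spheres $M_a$. Independently draw $N_a$ points from a continuous positive density on each $M_a$. We let $N=\sum N_a\to\infty$, with each $N_a/N$ tending to a positive limit and everything else fixed. Put
$$m=d-1,\qquad \varepsilon=N^{-1/m}.$$
For each data point $y_i$, take any solution of
$$\min\|\mathbf c_i\|_1\quad\text{subject to}\quad y_i=\sum_{j\ne i}c_{ij}y_j. \tag{1}$$
As in [6], $L$ is the unnormalized Laplacian of the weights $|c_{ij}|+|c_{ji}|$. Its eigenvalues are $\lambda_1\le\lambda_2\le\cdots$. The positive constants $c,C$ do not depend on $N$, and "w.h.p." means with probability tending to one.

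It is convenient to absorb the signs. Let $X_a$ consist of the samples from $M_a$ and their negatives, and let $X=\bigcup X_a$. Then (1) gives $x=\sum_{z\in X}w(x,z)z$ with $w\ge0$ for each $x\in X$. We say that $x$ *selects* $z$ if $w(x,z)>0$, and call $w(x,z)$ the weight of this edge. Paths may use edges in either direction. With $s(x)=\sum_z w(x,z)$, an inner product with $x$ gives
$$\sum_z w(x,z)|z-x|^2=2(s(x)-1). \tag{2}$$
This identity holds for every nonnegative representation of $x$. Define
$$E_A(f)=\sum_{x\in X\cap A}\sum_z w(x,z)(f(x)-f(z))^2,\qquad E=E_X.$$
A vector $f\in\mathbb R^N$, viewed as an even function on $X$, satisfies $E(f)=2f^\top Lf$.

The dual of (1) maximizes $\langle\nu,x\rangle$ subject to $\langle\nu,z\rangle\le1$ for $z\in X\setminus\{\pm x\}$. Its value is $s(x)$, and the constraint of every selected point is tight.

### 2.1. Representation in a single subspace

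For $X_a$ alone, the solution is almost surely unique. The spherical cap $\{\langle\nu,\cdot\rangle>1\}$ contains $x$ and no other point, and the selected points lie on its boundary [12].

Near $u\in M_a$, parametrize the sphere by $x\mapsto(u+\varepsilon x)/\omega(x)$, where $x\in S_a\cap u^\perp\cong\mathbb R^m$ and $\omega(x)=(1+\varepsilon^2|x|^2)^{1/2}$. Put $p_z=w(x,z)\omega(x)/\omega(z)$. The constraints say that $p$ is a probability vector with mean $x$, and the cost is $\sum p_z\omega(z)/\omega(x)$. Expanding $\omega$ as $\varepsilon\to0$ gives the *flat program*
$$\min\sum_{z\ne x}p_z|z-x|^2\quad\text{subject to}\quad p\ge0,\ \ \sum p_z=1,\ \ \sum p_zz=x. \tag{3}$$

By duality, a feasible $p$ is optimal exactly when its support lies on the boundary of an open ball $B(o,R)$ containing $x$ and no other point. We call this the *ball of $x$*. The optimal value is $R^2-|x-o|^2$.

A configuration $\xi$ is *generic* if no $m+1$ points lie on a hyperplane and no $m+2$ lie on a sphere. In that case $x$ selects the $m+1$ vertices of the Delaunay simplex of $\xi\setminus\{x\}$ containing it [13]. Shrinking the ball towards a selected point shows that this point is a Delaunay neighbor of $x$ in $\xi$. We write $G(\xi)$ for the graph of selections.

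### 2.2. Representation in a union of subspaces

Edges remain short even near intersections.

**Lemma 1** *Let $r$ be small, and suppose that $X_b\setminus\{\pm x\}$ is an $r$-net of $M_b$ for every $b$. Then some dual solution for $x$ satisfies $|\nu-x|\le Cr$. Moreover, $s(x)\le1+r^2$, and $x$ selects only points within distance $Cr$.*

**Proof.** Let $A$ be a large constant. Choose $t\in\{r,Ar,\dots,A^nr\}$ so that no subspace has distance from $x$ in $(t,At]$. Let $I$ index the subspaces within distance $t$. Solve the dual using only their constraints, with $\nu\in\sum_{b\in I}S_b$, and put $e=\nu-x$.

Let $\Pi_b$ be the orthogonal projection onto $S_b$. The net property gives $|\Pi_b\nu|\le1+r^2$ for $b\in I$. Since $x$ is dual feasible and lies in one of these subspaces, $0\le\langle e,x\rangle\le r^2$. Therefore
$$|\Pi_be|^2=|\Pi_b\nu|^2-|\Pi_bx|^2-2\langle e,\Pi_bx\rangle\le4t^2+2t|e|.$$
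On $\sum_{b\in I}S_b$, the function $\max_{b\in I}|\Pi_b\cdot|$ is a norm. Hence $|e|\le C_1t$, with $C_1$ independent of $A$.

A unit vector $z$ with $\langle\nu,z\rangle\ge1$ satisfies $|z-\nu|^2\le|\nu|^2-1\le|e|^2+2r^2$, so $|z-x|\le(2C_1+2)t$. For $A>2C_1+2$, the omitted constraints therefore hold. Thus $\nu$ solves the full dual, and the claims follow. ∎

### 2.3. Site percolation

Connectivity in $\mathbb Z^m$ refers to nearest neighbors, and $*$-connectivity to neighbors in the sup norm. We use two standard facts.

– If $A\subset\mathbb Z^m$ is connected, then the sites adjacent to $A$ in any one component of its complement form a $*$-connected set [15, Lemma 2].

– A set that meets every left-to-right path in a planar rectangle contains a top-to-bottom $*$-path.

**Lemma 2** *For each $k_0$ there is $q>0$ with the following property. Suppose that each site of a finite set $\Gamma\subset\mathbb Z^m$ is bad with probability at most $q$, that sites at mutual distances above $k_0$ are independent, and that sites outside $\Gamma$ are good. Let the* backbone *be the infinite component of good sites. For $t\ge1$, with probability at least $1-|\Gamma|e^{-t}$:*

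*(i) every connected set of diameter at least $t$ meets the backbone;*

*(ii) a path between two backbone sites can be replaced by a $*$-path in the backbone within distance $t+1$ of it;*

*(iii) every rectangle of width $W\ge t$ in a coordinate plane has at least $W/2$ disjoint good paths joining its two ends.*

**Proof.** At most $C^j$ $*$-connected sets of size $j$ contain a given site. Each is at least half bad with probability at most $2^jq^{j/(2(2k_0+1)^m)}$. For small $q$, with the stated probability, no $*$-connected set of at least $t$ sites is at least half bad.

Let $A$ be a component of the complement of the backbone. It is finite, and its complement is connected. Its inner boundary is $*$-connected and bad, so $A$ has diameter less than $t$. This proves (i). Its outer boundary is $*$-connected and lies in the backbone, which supplies the detours in (ii).

If (iii) failed, Menger's theorem would give fewer than $W/2$ good sites that, together with the bad sites, block all crossings. There would then be a transverse $*$-path of at least $W$ sites, more than half of them bad. ∎

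## 3. The spectrum of the similarity graph

Call two subspaces *adjacent* if their intersection has dimension $d-1$. A *group* is a connected class under this relation. Let $k$ be the number of groups.

**Theorem 1** *(a) We have $\lambda_k=O_P(\varepsilon^2/\log N)$.*

*(b) There are $c>0$ and a random $\Xi=O_P(1)$ such that, w.h.p.,*
$$c\,(j/N)^{2/m}\le\lambda_j\le\Xi\,(j/N)^{2/m}\qquad\text{for all }k<j\le N^{1/3}.$$

*(c) Any constant-factor approximation to $k$-means, applied to the first $k$ eigenvectors of $L$, recovers the groups up to a fraction $O_P(1/\log N)$ of the points.*

The main work is the lower bound in (b). We first connect nearby points inside one subspace (§3.1, §3.2). We then attach the points near intersections (§3.3) and cross shared hyperplanes (§3.4). The proof is completed in §3.5 and §3.6.

### 3.1. Local connectivity for the flat program

**Proposition 1** *Let $\xi$ be a unit-rate Poisson process in $\mathbb R^m$, $m\ge2$. With probability tending to one as $K\to\infty$, all points of $\xi\cap B(0,K)$ are joined by paths of $G(\xi)$ inside $B(0,2K)$.*

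Every point selects a point farther from the origin, so all components are unbounded. Benjamini and Tassion [2] merge such components by adding random edges in successive annuli. To use their idea, we need an operation on points that cannot split a component.

Tile $\mathbb R^m$ by cubes of side $b$. Call a cube *regular* for a configuration if both of the following hold.

– Every closed ball of radius $b/100$ centered within $2b$ of the cube contains at least two points.

– Among the points within $3b$ of the cube, all mutual distances and the absolute values of all determinants expressing genericity are at least $\gamma$.

Take $q$ from Lemma 2 with $k_0=10$. Fix $b$ large and then $\gamma$ small, so that a cube is irregular for $\xi$ with probability at most $q/2$.

Take a polytope whose vertices form a $\beta$-net of the unit sphere. Let $Z$ consist of its vertices and the midpoints of its edges. Tile $\mathbb R^m$ also by much smaller cubes of side $\delta$, called *pixels*. A *star* in a pixel with center $o$ consists of one point in each ball $B(o+\delta z/4,\delta^2)$, $z\in Z$. To *expand* a point that is alone in its pixel is to replace it by a star.

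**Lemma 3** *Let $\beta$ and then $\delta$ be small enough. Let $x\in\xi_0$ be within $b$ of a cube that is regular for $\xi_0$. Let $\xi'$ be a generic configuration obtained by expanding some points of $\xi_0$.*

*(i) If $x$ is not expanded, it selects from the same pixels in $\xi'$ as in $\xi_0$.*

*(ii) If $x$ is expanded, its star is connected in $G(\xi')$. The other pixels from which the star selects are exactly those of the Delaunay neighbors of $x$ in $\xi_0$.*

**Proof.** The possible configurations near a regular cube form a compact family of generic finite sets. We can therefore choose $\beta$ so that each facet of the Voronoi cell of $x$ receives, in its relative interior, all rays from $x$ whose directions are within $2\beta$ of some unit vector.

Suppose that the lemma fails along a sequence $\delta\to0$. By regularity, the ball of any point in the pixel of $x$ has radius at most $b/50$. Pass to a subsequence along which the local configurations, balls and weights converge. By genericity, the selections and Delaunay neighbors of $x$ in $\xi_0$ eventually agree with those in the limit.

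If $x$ is not expanded, the limiting ball certifies that the limiting weights solve (3). Thus $x$ eventually selects from each of the required $m+1$ pixels. It selects only $m+1$ points, which proves (i).

Now let $x$ be expanded. Let $v$ be the star point corresponding to the midpoint of an edge, let $v_1,v_2$ correspond to the endpoints, and let $B(o,R)$ be the ball of $v$. Then
$$R^2\le\tfrac12\big(|v_1-o|^2+|v_2-o|^2\big)=|v-o|^2+O(\delta^2).$$
The value of (3) at $v$ is thus $O(\delta^2)$, and so is the total weight outside the star. After rescaling by $4/\delta$, the limiting weights express the midpoint as a convex combination of the other points of $Z$. Since an edge is a face, they equal $1/2$ on each endpoint. The graph of a polytope is connected, so the star is connected.

Next let $v$ correspond to a vertex $e$. It is an extreme point of the star, so it selects a point outside the star. Let $z$ be the limit of any such point. The ball of $v$ has radius bounded below and excludes the rest of the star. Its limit is therefore an empty ball with $x$ and $z$ on its boundary, and $z$ is a Delaunay neighbor of $x$.

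Let $e'$ be the inner normal of this limiting ball at $x$. The rescaled balls tend to a half-space, which shows that $e$ maximizes $\langle\cdot,e'\rangle$ on $Z$. Hence $|e-e'|\le\beta$. The center of the limiting ball is the point where the ray in direction $e'$ leaves the Voronoi cell of $x$. By the choice of $\beta$, every Delaunay neighbor occurs as $z$ for a suitable $e$. This proves (ii). ∎

Call $x\in\xi_0$ *eligible* if it is within $b/2$ of a regular cube. Expanding $x$ can change the selections of another point only if the closed ball of that point meets the pixel of $x$. Such a point, and everything it selects before or after, lies within $b/5$ of $x$, where Lemma 3 applies. Identifying each star there with its original point, we obtain the property we need: *expanding an eligible point splits no component, and joins the point to all its Delaunay neighbors.*

**Proof of Proposition 1.** Obtain $\xi_0$ from $\xi$ as follows. In each pixel inside $B(0,3K)$ whose content is a star, replace the star by one uniform point. Given $\xi_0$, the lone points in these pixels came from stars independently, with a probability $p>0$ that does not depend on $K$.

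A pixel holds a star with probability $O(\delta^{2m})$. We can therefore fix $\delta$ so small that a cube is irregular for $\xi_0$ with probability at most $q$. Apply Lemma 2 to the cubes meeting $B(0,3K)$, with $t=\log^2K$.

Let $I=\lceil\log^2K\rceil$ and $r_i=3K/2-iK/(4I)$ for $0\le i\le I$. At stage $i$, restore the true content of every pixel except those of the eligible points in $B(0,r_i)$. Consider the graph induced on $B(0,2K)$, and let $U_i$ be the number of its components that meet $B(0,r_i)$. Stars of eligible points are counted at their original positions. With probability tending to one, $U_0\le K^{m+1}$.

Condition on $\xi_0$ and stage $i-1$, and suppose that two components $A,A'$ meet $B(0,r_i)$. Divide the annulus between $r_i$ and $r_{i-1}$ into $\lceil\sqrt K\rceil$ equal shells. Each is much thicker than $t$.

Follow selections of increasing norm from a point of $A\cap B(0,r_i)$. By Lemma 2(i), this polygonal path meets a backbone cube in the middle third of each shell. The edge that does so lies in the closed ball of its tail, so it has length at most $b/25$. Thus $A$ has a point close to that cube. The same holds for $A'$.

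By Lemma 2(ii), a $*$-path of regular cubes joins the two cubes well inside the shell. Following the Voronoi cells of $\xi_0$ along it gives a Delaunay path of eligible points from $A$ to $A'$. Hence each shell contains an unexpanded eligible point of $A$ with a Delaunay neighbor in another component.

Except with probability $(1-p)^{\sqrt K}$, one of these points is expanded at stage $i$. Then $A$ merges with another component that meets $B(0,r_{i-1})$. A union bound over components and stages shows that, with probability tending to one, $U_i\le\max(1,U_{i-1}/2)$ for all $i$. So $U_I\le1$, and restoring the remaining pixels splits no component. ∎

### 3.2. Cells, blocks and links

Fix a finite spanning set $\mathcal H$ of unit linear functionals on $\mathbb R^D$. Choose it so that none vanishes on an $S_a$, and each intersection $S_a\cap S_b$ with $a\ne b$ lies in the kernel of one of them. The kernels cut each $M_a$ into convex *cells*. A closed cell lies in an open hemisphere and is a bi-Lipschitz image of $[0,1]^m$. We fix such coordinates. A point at distance $t$ from the boundary of its cell is at distance at least $ct$ from all other subspaces.

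We use the scales
$$\Lambda=\lceil\varepsilon^{-\eta}\rceil,\qquad r=\varepsilon\log^{2/3}N,\qquad\rho=\varepsilon\log^3N,\qquad\theta=\varepsilon/\Lambda.$$
The exponent in every expression $\Lambda^{O(1)}$ below depends only on $m$ and $|\mathcal H|$. We fix $\eta>0$ so small that all these expressions are at most $\varepsilon^{-1/4}$.

We may replace each $N_a$ by a Poisson variable of the same mean when proving that an event fails with superpolynomially small probability. Indeed, the prescribed sample sizes occur with probability at least $cN^{-n/2}$. In the Poisson model, $X_a$ is a Poisson process on each open hemisphere.

For a suitable constant $C_0$, the following hold w.h.p.

**(E1)** For $r\le t\le1$, each ball of radius $t$ centered on $M_a$ contains between $c(t/\varepsilon)^m$ and $C(t/\varepsilon)^m$ points of $X_a$.

**(E2)** Distinct points of $X$ are at distance at least $\varepsilon^2/\Lambda$.

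**(E3)** If $h\in\mathcal H$, $x\in X$ and $|h(x)|\le\sqrt\varepsilon$, then at most $C_0$ points $z\in X\cap B(x,2\rho)$ satisfy $|h(z)-h(x)|\le2\theta$.

Chernoff bounds and a net give (E1), since $(r/\varepsilon)^m\ge\log^{4/3}N$. The expected number of pairs violating (E2) is $O(\Lambda^{-m})$. The slab in (E3) has measure $O(\rho^{m-1}\theta)$ on every sphere. So (E3) fails with probability at most $CN(C\Lambda^{-1}\log^{3m}N)^{C_0}$, which tends to zero for large $C_0$. We assume these events from now on. In particular, Lemma 1 applies at every point.

Call $u\in M_a$ *good* if both of the following hold.

– Every ball of radius $K\varepsilon/100$ centered in $M_a\cap B(u,4K\varepsilon)$ contains at least two points of $X_a$, and $B(u,5K\varepsilon)$ contains at most $K^{m+1}$.

– In the graph of $X_a$ alone, all points in $B(u,K\varepsilon)$ are joined inside $B(u,2K\varepsilon)$ by edges of weight at least $\tau_0$.

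The first condition bounds the radius of every cap of §2.1 that meets $B(u,3K\varepsilon)$ by $K\varepsilon/50$. Goodness therefore depends only on $X_a\cap B(u,5K\varepsilon)$.

For fixed $K$, the rescaled Poisson sample near $u$ is within $o(1)$ in total variation of a homogeneous process, uniformly in $u$. Its rate lies in a fixed compact subinterval of $(0,\infty)$. The weights converge to the unique solutions of (3). By Proposition 1 and scaling, the probability that $u$ is bad is as small as we wish if we take $K$ large, then $\tau_0$ small, and then $N$ large.

In the coordinates of each cell, take a grid of mesh comparable to $K\varepsilon$ whose cubes have images of diameter at most $K\varepsilon/10$. Their centers are the *sites*. The range of dependence, measured in sites, does not depend on $K$. We fix $K$ and $\tau_0$ so that Lemma 2 applies, and assume its conclusions in every cell with $t=\log^2N$.

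Adjust the mesh so that the grid splits into $H^m$ *blocks* of $\Lambda^m$ sites, where $H\asymp1/(\varepsilon\Lambda)$. A *core block* is one that does not touch the boundary of the cell. By Lemma 1, points within distance $o(\varepsilon\Lambda)$ of a core block have the same selections in $X$ as in $X_a$ alone.

For each good site $u$, choose $v(u)\in X_a$ within $K\varepsilon/100$ of $u$. For $*$-adjacent good sites in or near the core, Cauchy–Schwarz gives
$$\big(f(v(u))-f(v(u'))\big)^2\le C\,E_{B(u,2K\varepsilon)}(f). \tag{4}$$
In each core block $Q$, choose a backbone site $u$ and put $x_Q=v(u)$.

Say that $x$ and $z$ are *$\tau$-linked* if a path inside $B(x,\varepsilon\Lambda^{O(1)})$ joins them using weights at least $\tau\Lambda^{-O(1)}$. By (E1), this implies
$$(f(x)-f(z))^2\le\tau^{-1}\Lambda^{O(1)}E_{B(x,\varepsilon\Lambda^{O(1)})}(f). \tag{5}$$
By Lemma 2(ii), $v(u)$ and $v(u')$ are $1$-linked whenever $u,u'$ are backbone sites of one cell, in or near its core, at distance at most $\varepsilon\Lambda^{O(1)}$.

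### 3.3. Leaving the intersections

The equation $x=\sum w(x,z)z$ defines a martingale. As for random walks in balanced environments [3], this prevents trapping even though individual weights may be tiny.

**Lemma 4** *Let $x\in X$, and suppose that the points of $X\cap B(x,2\rho)$ are $\sigma\varepsilon$-separated. There are paths from $x$ inside $B(x,2\rho)$, following selections of weight at least $\sigma/\Lambda^2$, of the following kinds:*

*(i) a path ending outside $B(x,\rho)$;*

*(ii) for each $h\in\pm\mathcal H$ with $|h(x)|\le\sqrt\varepsilon$, a path on which $h\ge h(x)-2\theta$ and at whose end $h\ge h(x)+\theta/4$.*

**Proof.** Put
$$g(z)=\frac{z}{\langle z,x\rangle},\qquad p(z,z')=w(z,z')\frac{\langle z',x\rangle}{\langle z,x\rangle}.$$
For $z\in B(x,\rho)$, the numbers $p(z,z')$ form a probability vector, and $\sum_{z'}p(z,z')g(z')=g(z)$. Run this Markov chain $(Y_i)$ from $x$ until it leaves $B(x,\rho)$. Then $g(Y_i)$ is a bounded martingale. Its steps have length at least $\sigma\varepsilon$, so the chain stops almost surely.

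After a step from $z$, the submartingale $|g(Y_i)-g(z)|$ starts at a value of at least $\sigma\varepsilon$ and stays below $5\rho$. By optional stopping, the chain never returns to $z$ with probability at least $\sigma\varepsilon/(5\rho)$. The ball contains $\log^{O(1)}N$ points, so the expected number of steps is at most $\sigma^{-1}\log^{O(1)}N$. The probability of ever using a weight below $\sigma/\Lambda^2$ is therefore at most $\Lambda^{-2}\log^{O(1)}N$. This proves (i).

For (ii), use the martingale $\phi_i=h(g(Y_i))-h(x)$. It differs from $h(Y_i)-h(x)$ by $O(\rho^2)=o(\theta)$. Stop it when it leaves $(-\theta,\theta/2)$. By (E3), this happens before the chain leaves the ball, because leaving requires visits to at least $\rho/(Cr)$ distinct points.

Suppose that no trajectory with all weights at least $\sigma/\Lambda^2$ stops at the upper end. The expected stopped value is then at most
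$$-(1-o(1))\theta+3\rho\Lambda^{-2}\log^{O(1)}N<0,$$
a contradiction. A trajectory that does stop at the upper end is the required path. ∎

By iterating (ii), we can raise a nonnegative value of $h$ to any level $t\in[\varepsilon,\varepsilon\Lambda^{O(1)}]$, provided the separation holds along the way. The displacement is at most $C\rho t/\theta\le t\Lambda^2$, and $h$ never falls more than $2\theta$ below its initial value.

**Lemma 5** *(i) If $x$ lies in a core block $Q$ and $X\cap B(x,2\rho)$ is $\sigma\varepsilon$-separated, with $\sigma\le1$, then $x$ is $\sigma$-linked to $x_Q$.*

*(ii) Every $x\in X$ is $\varepsilon$-linked to $x_{Q(x)}$ for some core block $Q(x)$. If $x$ lies in a core block, then $Q(x)$ is that block. Otherwise $Q(x)$ is within $\Lambda^{O(1)}$ blocks of a face of its coordinate cube.*

**Proof.** Draw the path of Lemma 4(i) with geodesic arcs. By Lemma 2(i), one arc meets the grid cube of a backbone site $u$. This arc lies in the closed cap of its tail, so its endpoints are in $B(u,K\varepsilon)$. They are joined to $v(u)$, which is $1$-linked to $x_Q$. This proves (i).

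For (ii), use $\sigma=\varepsilon/\Lambda$ from (E2). Only points outside the core remain to be treated. List $\mathcal H$ as $h_1,\dots,h_p$ and put $t_i=\varepsilon\Lambda^{3(p-i)+2}$. For $i=1,\dots,p$ in turn, raise $|h_i|$ to at least $t_i$ if it is smaller. All later moves have total displacement $O(t_i/\Lambda)$.

The final point has $|h_i|\ge\varepsilon\Lambda^2/2$ for every $i$. It therefore lies in a core block, possibly of another subspace, and (i) applies. Some $|h_i|$ was initially $O(\varepsilon\Lambda)$ and is still at most $\varepsilon\Lambda^{O(1)}$. This gives the last assertion. ∎

### 3.4. Crossing a shared hyperplane

Suppose that $V=S_a\cap\ker h=S_b\cap\ker h$ for some $h\in\mathcal H$, where $a=b$ is allowed. Choose unit normals $u\in S_a$ and $u'\in S_b$ to $V$ with $\langle u,u'\rangle\le0$. Let $\Sigma$ be a small closed cap of the unit sphere of $V$ that avoids every kernel not containing $V$.

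Moving off $\Sigma$ in the directions $u$ and $u'$ leads into two cells $P$ and $P'$, which we call *glued*. The cells of each group are connected under gluing. For $y\in\Sigma$, let $Q_y$ and $Q'_y$ be core blocks of $P$ and $P'$ nearest to $y$ in cube coordinates.

**Lemma 6** *W.h.p., $x_{Q_y}$ and $x_{Q'_y}$ are $1$-linked for every $y\in\Sigma$.*

**Proof.** Put $T=\lceil\log^{3/4}N\rceil$. For $o\in\Sigma$ and $0\le i\le T$, define
$$o_i=\cos(i\varepsilon)\,o+\sin(i\varepsilon)\,u,\qquad o_{-i}=\cos(i\varepsilon)\,o+\sin(i\varepsilon)\,u'.$$
Say that there is a *bridge* at $o$ if the following hold.

– There are points $z_i$ within $\varepsilon/\log N$ of $o_i$, belonging to $X_a$ for $i\ge0$ and to $X_b$ for $i<0$.

– Apart from these, no point of $X$ is within $2\varepsilon$ of any $o_i$.

– The points of $X\cap B(o,2\varepsilon\Lambda^4)$ are $\varepsilon\Lambda^{-5}$-separated.

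In the Poisson model, the first two conditions have probability at least $\exp(-CT\log\log N)=N^{-o(1)}$. Given them, the third fails with probability $O(\Lambda^{-m})$. Within $\varepsilon\Lambda^5$ of any $y\in\Sigma$ there are $c\Lambda$ disjoint balls in which to try. A union bound over a net shows that every $y$ has a bridge within $2\varepsilon\Lambda^5$, except with superpolynomially small probability.

We next show that a bridge is a path in the graph. Fix $0<|i|<T$. By Lemma 1, some dual solution for $z_i$ has the form $z_i+e$ with $|e|\le Cr$. Feasibility gives
$$\langle e,z_{i\pm1}\rangle\le\tfrac12|z_{i\pm1}-z_i|^2=(\tfrac12+o(1))\varepsilon^2.$$
The point $z_i$ is within $O(\varepsilon/\log N)$ of the midpoint of its two neighbors, and $r\varepsilon/\log N=o(\varepsilon^2)$. Since $s(z_i)-1=\langle e,z_i\rangle$, identity (2) gives
$$\sum_z w(z_i,z)|z-z_i|^2\le(1+o(1))\varepsilon^2.$$
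The total weight is $1+O(\varepsilon^2)$. The two neighbors are at distance $(1+o(1))\varepsilon$, and all other points are at distance at least $1.4\varepsilon$. The other points therefore contribute $o(\varepsilon^2)$ to this sum. Hence they carry weight $o(1)$ and contribute $o(\varepsilon)$ to
$$\sum_z w(z_i,z)(z-z_i)=(1-s(z_i))z_i=O(\varepsilon^2).$$
It follows that $w(z_i,z_{i\pm1})=1/2+o(1)$. These edges join $z_{-T}$ to $z_T$.

Choose the sign of $h$ so that $h(u)>0$. Starting at $z_T$, raise $h$ to $\varepsilon\Lambda^2$ by Lemma 4, with $\sigma=\Lambda^{-5}$. Along the way $h\ge cT\varepsilon\gg r$. Each functional in $\mathcal H$ is either bounded away from zero near $\Sigma$ or a nonzero multiple of $h$ on $S_a$. By induction and Lemma 1, the path therefore stays in $X_a\cap P$.

The path ends in a core block, so Lemma 5(i) and the backbone give a $1$-link to $x_{Q_y}$. The same argument applies from $z_{-T}$. ∎

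### 3.5. Lower bounds on the eigenvalues

We now prove a Poincaré inequality. As in work on percolation clusters [1], the correct order comes from having many disjoint crossings.

Take an integer $1\le J\le\varepsilon^{-1/3}$ and put $\ell=1/(J\varepsilon)$. Divide the core of each cell into $J^m$ *boxes* of blocks, with comparable sides. A *row* is a coordinate line of blocks in one box, so it has length $O(\ell)$ in sites. Given $f$ on $X$, put $F(Q)=f(x_Q)$, and let $\mu(Q)$ be the average of $F$ over the box containing $Q$. For a row $R$, let $E_R$ be the energy of the points in blocks that belong to or touch $R$.

Let $Q,Q'\in R$. Slice the part of $R$ from $Q$ to $Q'$ into $\Lambda^{m-2}$ rectangles of width $\Lambda$. Lemma 2 gives at least $\Lambda^{m-1}/2$ disjoint backbone paths from $Q$ to $Q'$. The row has $O(\ell\Lambda^{m-1})$ sites, so half of these paths have length $O(\ell)$. Along one of those, the energies in (4) sum to at most $C\Lambda^{1-m}E_R(f)$.

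By Lemma 2(ii), the ends of this path are joined to $x_Q$ and $x_{Q'}$ through $O(\Lambda^m)$ nearby good sites. Hence
$$\max_{Q,Q'\in R}(F(Q)-F(Q'))^2\le C(\ell\Lambda^{1-m}+\Lambda^m)E_R(f)\le C\ell\Lambda^{1-m}E_R(f). \tag{6}$$

The variance of $F$ on a box is at most the sum, over coordinate directions, of its average variance along rows. Also, the maximum of $(F-\mu)^2$ on a row is at most twice its average there plus twice the left side of (6). Since $\sum_RE_R\le CE$, we obtain
$$\sum_R\max_{Q\in R}(F(Q)-\mu(Q))^2\le C\ell\Lambda^{1-m}E(f). \tag{7}$$

Assign each $x\in X$ to a row through $Q(x)$. If $x$ is outside the core, choose the row perpendicular to the nearby face in Lemma 5(ii). By (E1), each row receives at most $C\ell\Lambda^{m-1}+\Lambda^{O(1)}\le C\ell\Lambda^{m-1}$ points. Moreover, (5) gives
$$\sum_x\big(f(x)-F(Q(x))\big)^2\le\varepsilon^{-1}\Lambda^{O(1)}E(f)\le\ell^2E(f).$$
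Combining this with (7),
$$\sum_{x\in X}\big(f(x)-\mu(Q(x))\big)^2\le C(J\varepsilon)^{-2}E(f). \tag{8}$$

Now take $J=1$, so that each cell $P$ has a single mean $\mu_P$. Let $P,P'$ be glued, and choose $y$ uniformly from $\Sigma$. The block $Q_y$ is at the end of a row, and it equals any given block with probability at most $CH^{1-m}$. By (7),
$$\mathbb E_y(F(Q_y)-\mu_P)^2\le CH^{1-m}\varepsilon^{-1}\Lambda^{1-m}E(f)\le C\varepsilon^{m-2}E(f).$$
The same bound holds for $P'$. Lemma 6 and (5) give
$$\mathbb E_y(F(Q_y)-F(Q'_y))^2\le\varepsilon^{m-1}\Lambda^{O(1)}E(f)\le\varepsilon^{m-2}E(f).$$
Thus $N(\mu_P-\mu_{P'})^2\le C\varepsilon^{-2}E(f)$.

Let $\pi(x)$ be the group containing the block $Q(x)$. This labeling does not depend on $f$. Finitely many gluings connect the cells of each group, so (8) yields
$$\min_{\mu\in\mathbb R^k}\sum_{x\in X}\big(f(x)-\mu_{\pi(x)}\big)^2\le C\varepsilon^{-2}E(f). \tag{9}$$

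Apply (9) to vectors $f\in\mathbb R^N$ orthogonal to the indicators of the $k$ classes of $\pi$. The min-max principle gives $\lambda_{k+1}\ge c\varepsilon^2$. Likewise, if there are $n_0$ cells, (8) gives $\lambda_{n_0J^m+1}\ge cJ^2\varepsilon^2$. Use the first bound for $k<j\le n_0$, and the second with $J=\lfloor((j-1)/n_0)^{1/m}\rfloor$ otherwise. This proves the lower bound in Theorem 1(b).

### 3.6. Upper bounds and clustering

Fix a sample $x\in X_a$ and a small $t$. Place $2m$ caps of radius $ct$ at distance $t$ from $x$, in the positive and negative directions of an orthonormal tangent basis. Except with probability $Ce^{-c(t/\varepsilon)^m}$, each contains another sample. Then $x$ is a nonnegative combination of these samples, and $s(x)-1\le Ct^2$.

Integrating gives $\mathbb E[\min(s(x)-1,1)\mid x]\le C\varepsilon^2$. Under (E1) the truncation has no effect. So, for deterministic $\psi\ge0$,
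$$\sum_{x\in X}\psi(x)(s(x)-1)=O_P\Big(N\varepsilon^2\sum_a\int_{M_a}\psi\Big). \tag{10}$$

*Upper bound in (b).* Take $2j$ even tent functions of height one, supported on well-separated antipodal pairs of balls of radius $cj^{-1/m}$ centered on $M_1$. Each has squared norm at least $cN/j$, and no edge meets two supports. By (2), their energies sum to at most $Cj^{2/m}\sum_x(s(x)-1)$. The $j$ functions of least energy give the bound with $\Xi=C\sum_x(s(x)-1)/(N\varepsilon^2)$. This is $O_P(1)$ by (10).

*Part (a).* The case $k=1$ is trivial. Otherwise we use the classical logarithmic cutoff, which expresses the zero capacity of sets of codimension two (compare [4, 11]). For a given group, let $t(x)$ be the distance from $x$ to the subspaces outside it. Put $f=\varphi(t)$, where $\varphi$ is zero below $\sqrt\varepsilon$, one above $\varepsilon^{1/4}$, and linear in $\log t$ between them.

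Edges have length $o(\sqrt\varepsilon)$, so (2) gives
$$E(f)\le C\sum_{x:\ t(x)\ge\sqrt\varepsilon/2}\frac{s(x)-1}{t(x)^2\log^2N}.$$
On each sphere of the group, the set $\{t(x)\le t_0\}$ has measure $O(t_0^2)$, because the relevant intersections have codimension at least two. Hence (10) gives $E(f)=O_P(N\varepsilon^2/\log N)$. The $k$ functions obtained in this way have disjoint supports and squared norms at least $cN$. This proves (a).

*Part (c).* The last step is standard; see [10]. Let $U\in\mathbb R^{N\times k}$ hold the first $k$ orthonormal eigenvectors. By (9), some matrix $U'$ whose rows are constant on the classes of $\pi$ satisfies
$$\|U-U'\|_F^2\le\vartheta:=C\lambda_k/\varepsilon^2=O_P(1/\log N).$$
The labeling $\pi$ is correct on all core blocks, hence on all but $O(N\varepsilon\Lambda)$ points. In particular, its classes have sizes $n_i\ge cN$.

Let $b_i$ be the row of $U'$ on class $i$. Since $U'^\top U'=I+o_P(1)$, the $k$ vectors $\sqrt{n_i}\,b_i$ are asymptotically orthonormal. So w.h.p. $|b_i-b_j|\ge N^{-1/2}$ for $i\ne j$.

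Replace each row of $U$ by its $k$-means center to obtain $\hat U$. Then $\|\hat U-U'\|_F^2\le C\vartheta$. All but $C\vartheta N$ rows of $\hat U$ are therefore within $N^{-1/2}/3$ of the corresponding row of $U'$. Every class contains such a row, so the centers correspond bijectively to the classes, and all these rows are clustered according to $\pi$. This completes the proof of Theorem 1. ∎

By Theorem 1, the following procedure finds $d$ and $k$ w.h.p. and recovers the groups with vanishing error.

1. Solve (1) at every point and form $L$.
2. With $j=\lfloor N^{1/3}\rfloor$, round $2\log(j/N)/\log\lambda_j$ to the nearest integer $\hat m$. Put $\hat d=\hat m+1$.
3. Let $\hat k$ be the number of eigenvalues below $N^{-2/\hat m}/\sqrt{\log N}$.
4. Apply $\hat k$-means to the first $\hat k$ eigenvectors.

## 4. Application to dependent subspaces

### 4.1. Articulated motions and false connections

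Two rigid motions linked at a joint span four-dimensional subspaces that typically meet in a line. For a hinge they meet in a plane [17]. Neither pair shares a hyperplane, so Theorem 1 gives consistency for both arrangements under our sampling model. This is an idealization, since real trajectories are noisy and do not fill the spheres.

For a hinge, the conclusion could not be obtained by excluding false connections.

**Proposition 2** *If $a\ne b$ and $\dim(S_a\cap S_b)=e\ge2$, then w.h.p. at least $cN^{(e-1)/m}$ points of $X_a$ put more than half of their weight outside $X_a$.*

**Proof.** Fix a small $\zeta>0$ and a point $o\in M_a\cap M_b$. In the Poisson model, the following hold together with probability bounded below.

– The ball $B(o,\varepsilon)$ contains exactly one point $x$ of $X_a$, and $|x-o|\le\zeta\varepsilon$.

– The positive cone of $X_b\cap B(o,\zeta\varepsilon)$ contains $o$.

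– The positive cone of the other points of $X_a\cap B(o,3\varepsilon)$ contains $M_a\cap B(o,\varepsilon)$.

Write $x$ as a nonnegative combination of $o$ and a point $o'\in M_a$ at distance $\varepsilon$ from $o$. The coefficient of $o'$ is $O(\zeta)$. Representing $o$ and $o'$ in the two cones makes the left side of (2) at most $C\zeta\varepsilon^2$, and the optimal representation does no worse.

All other points of $X_a$ are at least $\varepsilon/2$ from $x$, so they receive total weight $O(\zeta)$, while $s(x)\ge1$. There are $c\varepsilon^{-(e-1)}$ independent locations for $o$, and a Chernoff bound finishes the proof. ∎

### 4.2. Random projection

The experiments in [6] project $n$ motions to $4n$ dimensions. In the large-sample limit, the dimension needed does not depend on $n$.

**Corollary 1** *Suppose that no two subspaces share a hyperplane. Fix a Gaussian matrix $\Phi\in\mathbb R^{D'\times D}$ and apply SSC to the points $\Phi y_i/|\Phi y_i|$. For almost every $\Phi$:*

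*(i) if $D'\ge d+2$, then $\hat k=n$ w.h.p., and the clustering error is $O_P(1/\log N)$;*

*(ii) if $D'=d+1$, then $\hat k=1$ w.h.p., and $\lambda_2$ has order $N^{-2/(d-1)}$ in probability.*

**Proof.** Almost surely $\Phi$ is injective on each $S_a$, so the new densities are continuous and positive. Also, $\dim\Phi(S_a+S_b)=\min(D',\dim(S_a+S_b))$. For $a\ne b$, this is at least $d+2$ in case (i) and equals $d+1$ in case (ii). Apply Theorem 1. ∎

## 5. Conclusions

We have shown that the natural scale for small eigenvalues of the SSC Laplacian is $N^{-2/(d-1)}$. The eigenvalues of smaller order count the subspaces after those sharing a hyperplane have been merged. When no two share a hyperplane, SSC recovers the segmentation with vanishing error despite its false connections.

The results are asymptotic and concern noiseless unit vectors on subspaces of equal dimension. When $k<n$, Theorem 1 shows that $\lambda_{n+1}/\lambda_n$ stays bounded in probability, but we do not claim that clustering must fail if $n$ is supplied in advance.
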